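# Matrix Completion with a Corrupted Social Graph: A Sharp Threshold and the Limit of Switching

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact completion of an $n\times m$ binary rating matrix with two equal user clusters when the accompanying social graph has been tampered with. The graph comes from a stochastic block model with vanishing edge probabilities and at least logarithmic signal. An adversary who knows the matrix and the graph, but not the sampled ratings, may edit edges at every user, up to a fixed fraction $\rho\in(0,1)$ of the expected excess of same-cluster friends. We determine the optimal sample complexity, including its constant, and attain it in polynomial time without knowing the edge probabilities. We also find the limit of the switching strategy of Suh, Jeon and Suh, which takes its initial clustering from either the graph or the ratings. For $\rho<1/2$, the graph alone still gives a clustering with vanishing error. For $\rho>1/2$ and a sufficiently strong graph, neither source alone does so when $o(n)$ ratings are observed, although $O(m\log m)$ ratings suffice to recover the whole matrix.**

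## I. Introduction

A social graph can sharply reduce the number of ratings that a recommender system needs. Ahn et al. [2] measured this gain for two clusters of users. If friendships form with probability $\alpha$ within a cluster and $\beta$ across clusters, the gain is governed by $I_s=(\sqrt\alpha-\sqrt\beta)^2$.

Suh, Jeon and Suh [1] attained the resulting limit efficiently for every $I_s$. Their algorithm chooses one source, graph or ratings, for an initial clustering, and then refines it using both. They suggest that this switch carries over to other settings. They also ask about relaxing the model assumptions, and about replacing the switch by the minimization of a combined clustering error.

These guarantees assume that the graph follows the model exactly. Friendships can be faked or hidden, so we ask how much of the conclusion survives when every user's friend list may be altered.

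**Contributions:** We keep the two-cluster model and assume $\alpha=o(1)$ and $I_s=\Omega(\log n/n)$. At each user, we allow up to $\rho n(\alpha-\beta)/2$ edge insertions and deletions, where $\rho\in(0,1)$ is fixed. The edits are made without seeing the sampled ratings.

First, we show that the threshold of [2] holds with $I_s$ replaced by an explicit smaller quantity $I_\rho$. We prove the lower bound and give a matching polynomial-time algorithm, whose only tuning parameter is a sufficiently large constant.

Second, we show that clustering from the graph alone works for $\rho<1/2$, and that switching breaks down beyond that point. For $\rho>1/2$, a sufficiently strong graph and $o(n)$ ratings, both positions of the switch fail. So does minimizing a weighted sum of cut size and rating error. When $m\log m=o(n)$, our algorithm succeeds in this regime: it extracts a bounded list of candidate clusterings from the graph and lets the ratings choose one.

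**Related works:** Sharp thresholds are known for hierarchical graphs, item graphs and hypergraphs [3]–[5], and for community detection with node data [6], [7]. In these works the graph follows its stochastic model. Imperfect side information for real-valued low-rank matrices is studied in [8], [9].

For community detection, an adversary restricted to helpful edits leaves the exact recovery threshold unchanged [10], [11]. Harmful edits with a total budget [12] and corrupted vertices [13] can erase all information about individual users, so the guarantees there concern approximate recovery. Our per-vertex budget is that of local resilience [14]. To our knowledge, the exact recovery threshold under this budget was not known, with or without ratings.

Several of our tools are borrowed. Using a little trusted data to select from a list is the semi-verified approach of [15]. Our partitioning routine combines weak regularity [16], Scott's truncated energy for sparse graphs [17], and cut-norm approximation [18]. Regularity was used to list decode codes in [19]. Voting and local refinement follow [1], [2], with a contraction argument in the style of [20]. Binomial tail exponents of the same form as $I_\rho$ appear in [11].

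**Notation:** Logarithms are natural unless marked otherwise, $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the spectral norm, and $\circ$ is the entrywise product. We set $\mathrm{sign}(0)=1$. "W.h.p." means with probability $1-o(1)$. *Weak clustering* means misclassifying $o(n)$ users w.h.p., up to exchanging the cluster names.

## II. Problem Formulation

**Setting:** Users have labels $z\in\{\pm1\}^n$ with $\sum_i z_i=0$. Row $i$ of the rating matrix $M$ is $v_{z_i}$, where $v_+,v_-\in\{\pm1\}^m$. An item is *disputed* if $v_+$ and $v_-$ differ on it. The class $\mathcal M^{(\delta)}$ consists of the matrices with $s\ge\delta m$ disputed items.

Independently, each entry is observed with probability $p$, and an observed entry is flipped with probability $\theta$. This gives $Y\in\{-1,0,1\}^{n\times m}$, with $0$ for an unobserved entry.

The clean graph has adjacency matrix $A_0$. Its edges are independent of each other and of $Y$, with probability $\alpha$ within clusters and $\beta$ across them. Put
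$$D=\tfrac n2(\alpha-\beta),\qquad I_\theta=(\sqrt{1-\theta}-\sqrt\theta)^2 .$$

Throughout, $\delta,\rho\in(0,1)$ and $\theta\in(0,\frac12)$ are fixed, and
$$m=\omega(\log n),\quad \log m=o(n),\quad 0<\beta<\alpha=o(1),\quad I_s=\Omega(\log n/n).$$
The first two conditions are those of [1], [2]. A graph with $I_s=o(\log n/n)$ does not change the threshold to first order, even when it is clean.

**Problem of interest:** A *$\rho$-adversary* sees $M$ and $A_0$. It outputs a simple graph $A$ that differs from $A_0$ in at most $\rho D$ pairs at each vertex. It may be randomized and computationally unbounded. It does not see $Y$, so $(A_0,A)$ and $Y$ are independent given $M$. The task is to recover $M$ from $(Y,A)$.

**Performance metric:** The error probability $P_e$ of an estimator $\hat M$ is the supremum of $\mathbb P(\hat M\ne M)$ over $M\in\mathcal M^{(\delta)}$ and over $\rho$-adversaries.

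## III. Main Results

We first record the known result, which our proofs do not use. Define
$$p^*(I)=\frac1{I_\theta}\max\left\{\frac{\log n-\frac n2I}{\delta m},\ \frac{2\log m}{n}\right\}.$$

**Theorem 1 (Clean graph [1], [2]):** When $A=A_0$, the threshold for exact recovery is $p^*(I_s)$, and the switching algorithm of [1] attains it.

For a corrupted graph, define
$$f_\rho(w)=\alpha(1-e^{-w})+\beta(1-e^{w})-\rho(\alpha-\beta)w,\qquad I_\rho=\max_{w\ge0}f_\rho(w).$$
The function $f_\rho$ is strictly concave, and its maximizer $w_\rho$ solves
$$\alpha e^{-w_\rho}-\beta e^{w_\rho}=\rho(\alpha-\beta).\tag{1}$$
The value $I_\rho$ decreases from $I_s$ at $\rho=0$ to zero at $\rho=1$. When $\beta/\alpha\to1$, it is asymptotic to $(1-\rho)^2I_s$.

Write $J_g=\frac n2I_\rho$ and $J_r=p\delta mI_\theta$ for the information per user in the graph and in the ratings. The next theorem places the threshold at $p^*(I_\rho)$.

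**Theorem 2 (Corrupted graph):** Fix $\epsilon\in(0,1)$.

(a) Suppose that
$$J_g+J_r\ge(1+\epsilon)\log n\quad\text{and}\quad \tfrac n2pI_\theta\ge(1+\epsilon)\log m .$$
For every fixed integer $K\ge K_0(\epsilon,\rho,\theta)$, Algorithm 1 runs in polynomial time and has $P_e\to0$. Its only inputs are $Y$, $A$ and $K$.

(b) If $J_g+J_r\le(1-\epsilon)\log n$ or $\frac n2pI_\theta\le(1-\epsilon)\log m$, then $P_e\to1$ for every estimator.

**Theorem 3 (The limit of switching):** If $\rho<1/2$, weak clustering is possible in polynomial time from $A$ alone, given $\alpha,\beta,\rho$.

If $\rho>1/2$, there is a constant $C_\rho$ for which the following holds. Suppose that $D\ge C_\rho\log n$ and $pm\to0$. Fix $v_\pm$, and draw $z$ uniformly among balanced labelings.

(a) Every clustering computed from $Y$ alone misclassifies $(\frac12-o(1))n$ users w.h.p.

(b) For some $\rho$-adversary, every clustering computed from $A$ alone misclassifies at least $n/5$ users with probability at least $\frac12-o(1)$.

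(c) For some $\rho$-adversary, w.h.p. there is a balanced labeling that agrees with $z$ on every user with an observed rating and cuts strictly fewer edges of $A$.

(d) If the adversary may also see $Y$, every estimator of $M$ from $(Y,A)$ can be made to fail with probability at least $\frac12-o(1)$.

**Remark 1 (Comparison with switching):** Take $\rho>1/2$, $m\log m=o(n)$, and $J_g$ a large multiple of $\log n$. Since $D\ge J_g$, both theorems apply.

By Theorem 2, an expected $(2+2\epsilon)m\log m/I_\theta$ ratings suffice. By Theorem 3(a) and (b), a switch needs $\Omega(n)$ ratings to deliver weak clustering, even if an oracle selects the better source. By (c), with $o(n)$ ratings the true labeling does not minimize the cut size plus any multiple of the error on the observed ratings. Part (d) shows that Theorem 2(a) needs the ratings to be hidden from the adversary. None of this contradicts [1], where the graph is clean. ■

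## IV. Proof of Theorem 2

We use two published results.

**(F1)** [21, Theorem 5.2] Let $G$ be the adjacency matrix of a graph on $n$ vertices with independent edges, each of probability at most $d/n$, where $d=\Omega(\log n)$. Then $\|G-\mathbb EG\|=O(\sqrt d)$ w.h.p.

**(F2)** [18] There are an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm that, given a matrix $R$, finds sign vectors $g,h$ with $g^TRh\ge c_0\max_{x\in\{\pm1\}^n}\|Rx\|_1$.

### A. Algorithm Description

**Step 1 (A list from the graph, a choice by the ratings):** Center and scale the graph:
$$\hat\mu=\mathbf 1^TA\mathbf 1/n^2,\qquad \hat D=\|A-\hat\mu\mathbf 1\mathbf 1^T\|,\qquad B=(A-\hat\mu\mathbf 1\mathbf 1^T)/\hat D .$$
For a partition $\mathcal P$ of the users, let $F_{\mathcal P}$ be the matrix obtained by averaging $nB$ over each block $P\times Q$, with $P,Q\in\mathcal P$. A block is *heavy* if this average exceeds $K$ in absolute value, and *light* otherwise. Let $R_{\mathcal P}$ equal $B-F_{\mathcal P}/n$ on light blocks and zero on heavy ones.

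We refine $\mathcal P$ until $R_{\mathcal P}$ is small. The list $\mathcal L$ then consists of all sign vectors that are constant on each part. Each candidate receives the score
$$\Psi(x)=\sum_{j=1}^m\Big(\Big|\sum_{i:x_i=1}Y_{ij}\Big|+\Big|\sum_{i:x_i=-1}Y_{ij}\Big|\Big).$$

**Step 2 (Rating vectors):** Each group of the best candidate votes on each item.

**Step 3 (Refinement with a validated weight):** The right weight of the ratings relative to the graph depends on unknown parameters. We try several weights and compare the results on held-out items.

**Algorithm 1.** *Input:* $Y$, $A$, $K$.

1. Compute $B$ and set $\mathcal P=\{[n]\}$.
2. Repeat at most $K^4$ times: apply (F2) to $R_{\mathcal P}$. If $g^TR_{\mathcal P}h\le n/K$, leave the loop. Otherwise split every part according to the values $(g_i,h_i)$.
3. Let $\bar x$ maximize $\Psi$ over $\mathcal L$.
4. Set $(\hat v_\pm)_j=\mathrm{sign}\big(\sum_{i:\bar x_i=\pm1}Y_{ij}\big)$ for every $j$.
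5. Let $\hat u=(\hat v_+-\hat v_-)/2$, and let $\hat s$ be its number of nonzero entries. Let $u''$ keep the first $\lfloor \hat s/K\rfloor$ of these entries and be zero elsewhere. Put $u'=\hat u-u''$.
6. For each $\lambda\in\{0\}\cup\{1/k:k\in\mathbb N,\ 1\le k\le\log^2n\}$, start from $\bar x$ and apply $x\leftarrow\mathrm{sign}(Bx+\lambda Yu')$ a total of $\lceil\log_2n\rceil$ times. Call the result $x^\lambda$.
7. Choose $\lambda$ to maximize $\frac12\langle x^\lambda,Yu''\rangle+\sqrt{\log n}\cdot\mathbb 1\{\lambda=0\}$. Output the matrix whose row $i$ is $\hat v_{x^\lambda_i}$.

We have $|\mathcal P|\le4^{K^4}$ and $|\mathcal L|=2^{|\mathcal P|}$. Both are bounded for fixed $K$, so the running time is polynomial.

### B. Achievability

We begin with bounds on $w_\rho$ and $I_\rho$.

**Lemma 1:** We have $(\alpha-\beta)w_\rho\le4I_s/\rho$, $J_g=\Theta(nI_s)$, and
$$\tfrac14\rho(1-\rho)\,w_\rho D\le J_g\le w_\rho D .$$

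*Proof:* Put $\Delta=\alpha-\beta$, so that $I_s\le\Delta^2/\alpha\le4I_s$. On $[0,w_\rho]$ we have $f_\rho'\ge0$, that is, $\alpha e^{-w}\ge\beta e^w+\rho\Delta$. Hence $-f_\rho''=\alpha e^{-w}+\beta e^w$ lies in $[\rho\alpha,2\alpha]$ on this interval. Since $f_\rho(0)=0$, $f_\rho'(0)=(1-\rho)\Delta$ and $f'_\rho(w_\rho)=0$, integration gives
$$w_\rho\le\frac{(1-\rho)\Delta}{\rho\alpha},\qquad \frac{(1-\rho)^2\Delta^2}{4\alpha}\le I_\rho\le w_\rho\Delta .$$
All the claims follow. ■

Put $\mu=(\alpha+\beta)/2$, $H=(A-A_0)/D$ and $W=(A_0-\mathbb EA_0-\alpha \,\mathrm{Id})/D$. Then
$$A=\mu\mathbf 1\mathbf 1^T+D\,(zz^T/n+H+W).\tag{2}$$
The matrix $H$ is symmetric and its rows have $\ell_1$ norm at most $\rho$, so $\|H\|\le\rho$. We also have $n\alpha\ge nI_s=\Omega(\log n)$ and
$$D^2/(n\alpha)\ge nI_s/4\to\infty.\tag{3}$$
Thus (F1) gives $\|W\|=o(1)$ w.h.p. On this event, for large $n$,
$$B=\sigma\Big(\frac{zz^T+c\,\mathbf 1\mathbf 1^T}{n}+H+W\Big),\qquad |c|\le1,\qquad \frac12\le\sigma\le\frac2{1-\rho},\tag{4}$$
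where $c=-\mathbf 1^T(H+W)\mathbf 1/n$ and $\sigma=D/\hat D$. To see the bounds on $\sigma$, note that $z\perp\mathbf 1$. The matrix in parentheses therefore has norm at most $1+\rho+o(1)$, while its quadratic form at $z/\sqrt n$ is at least $1-\rho-o(1)$.

The next lemma is the main step.

**Lemma 2 (List decoding):** Suppose that (4) holds with $\|W\|=o(1)$, and fix $K>44/(1-\rho)$. For large $n$, some $x\in\mathcal L$ differs from $z$ in at most $C n/K$ positions, where $C$ depends only on $\rho$.

*Proof:* Every partition in line 2 has a bounded number of parts. Using $\sum_{P,Q}\sqrt{|P||Q|}\le|\mathcal P|n$ for the term $W$, we get
$$\frac1{n^2}\sum_{i,j}|(F_{\mathcal P})_{ij}|=\frac1n\sum_{P,Q}|\mathbf 1_P^TB\mathbf 1_Q|\le\sigma\big(2+\rho+|\mathcal P|\,\|W\|\big)\le4\sigma.\tag{5}$$

*The loop ends through its stopping test.* Let $\phi(y)=y^2$ for $|y|\le2K$ and $\phi(y)=4K|y|-4K^2$ otherwise. This function is convex, with $0\le\phi(y)\le4K|y|$. By (5), the energy
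$$\Phi(\mathcal P)=n^{-2}\sum_{i,j}\phi\big((F_{\mathcal P})_{ij}\big)$$
lies in $[0,16\sigma K]$.

If $|y|\le K$ and $d=|y'-y|$, then
$$\phi(y')-\phi(y)-\phi'(y)(y'-y)\ \ge\ \min\{d^2,Kd\}\ \ge\ \frac dK-\frac1{4K^2}.\tag{6}$$
The first inequality is an equality for $d\le K$, and extends to $d>K$ by convexity.

Suppose that a round refines the partition, changing $F$ to $F'$. The product $g_ih_j$ is constant on each new block, so
$$\frac nK<g^TR_{\mathcal P}h=\frac1n\sum_{(i,j)\text{ light}}g_ih_j(F'_{ij}-F_{ij}),$$
where "light" refers to the old partition. Hence $n^{-2}\sum_{\text{light}}|F'_{ij}-F_{ij}|>1/K$.

Now sum (6) over the light blocks. The linear terms cancel, because $F$ is the average of $F'$ on each old block. On heavy blocks the energy does not decrease, by Jensen's inequality. So $\Phi$ grows by at least $3/(4K^2)$. There are thus at most $22\sigma K^3<K^4$ refinements.

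For the final partition, the stopping test and (F2) give
$$\|R_{\mathcal P}z\|_1\le n/(c_0K).\tag{7}$$

*The labels are nearly constant on parts.* Let $L$ be the $0/1$ matrix of light entries, and let $\bar L=\mathbf 1\mathbf 1^T-L$. The vector $y=(F_{\mathcal P}\circ L)z/(\sigma n)$ is constant on each part. By (4), $\mathbf 1^Tz=0$ and the definition of $R_{\mathcal P}$,
$$y=z+(H\circ L)z+e,$$
where
$$e=-\frac1n\big((zz^T+c\,\mathbf 1\mathbf 1^T)\circ\bar L\big)z+(W\circ L)z-\frac1\sigma R_{\mathcal P}z .$$

We bound the three terms of $e$ in $\ell_1$ norm.

- By (5), there are at most $4\sigma n^2/K$ heavy entries. The first term therefore has norm at most $8\sigma n/K$.
- On each part, the second term agrees with $W$ applied to a copy of $z$ with some entries set to zero. Its norm is at most $|\mathcal P|\,\|W\|\,n=o(n)$.
- By (7), the third term has norm at most $2n/(c_0K)$.

Every entry of $(H\circ L)z$ has absolute value at most $\rho$. So $\mathrm{sign}(y_i)\ne z_i$ requires $|e_i|\ge1-\rho$, which holds for at most $Cn/K$ indices. Take $x=\mathrm{sign}(y)$. ■

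**Remark 2 (Why heavy blocks can be ignored):** The adversary can place many edges in small dense spots, so $B$ need not be close to any matrix with a bounded number of constant blocks. Those spots cover few pairs, however, and discarding them loses little signal. Discarding entries also cannot increase the adversary's influence on any row. This is why the argument works for every $\rho<1$. ■

From now on assume the hypotheses of Theorem 2(a). Put $\eta=2C/K$ and $t=\frac12\log\frac{1-\theta}\theta$, and note that
$$\mathbb E\,e^{-tY_{ij}M_{ij}}=1-pI_\theta.\tag{8}$$

**Lemma 3 (Selection and voting):** If $K$ is large, then w.h.p., after naming the clusters suitably, $\bar x$ differs from $z$ in at most $\eta n$ positions and $\hat v_\pm=v_\pm$.

*Proof:* Condition on $(A_0,A)$. The bounded list $\mathcal L$ is then fixed, and the law of $Y$ is unchanged.

For a fixed $x$, replacing $Y$ by $\mathbb EY$ in $\Psi(x)$ gives
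$$(1-2\theta)\,p\,\big[(m-s)n+s\,|\langle x,z\rangle|\big].$$
Each of the $2m$ inner sums has variance at most $np$. So the replacement changes $\Psi(x)$ by at most $2m\sqrt{np}$ in expected absolute value. This is $o(nmp)$, because $np=\Omega(\log m)\to\infty$. By Markov's inequality and $s\ge\delta m$, w.h.p.
$$|\langle\bar x,z\rangle|\ge\max_{x\in\mathcal L}|\langle x,z\rangle|-o(n).$$
Lemma 2 gives the first claim.

Now fix $x\in\mathcal L$ with at most $\eta n$ errors. Each of its groups contains at least $n/2-\eta n$ users of the intended cluster and at most $\eta n$ others. By (8), a given vote is wrong with probability at most
$$(1-pI_\theta)^{n/2-\eta n}(1+pe^t)^{\eta n}\le m^{-1-\epsilon/2},$$
provided $\eta$ is small in terms of $\epsilon$ and $\theta$. Take a union bound over the $2m$ votes, the list and the two namings. ■

All later events can likewise be required for both namings, so we fix one. In the rest of this subsection, $u'$ and $u''$ are the deterministic vectors obtained by applying line 5 to the true $v_\pm$. By Lemma 3, the algorithm uses these vectors w.h.p. On a disputed item, $M_{ij}=z_i(u'_j+u''_j)$.

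We distinguish two cases.

- **Case 1:** $J_g\ge(1+\epsilon/2)\log n$.
- **Case 2:** $J_g<(1+\epsilon/2)\log n$. Then $J_r\ge\frac\epsilon2\log n$.

**Lemma 4 (Refinement):** If $K$ is large, then w.h.p. some weight in line 6 takes every starting point with at most $\eta n$ errors to $z$. In Case 1, the weight $\lambda=0$ does so.

*Proof:* Set $(t',J)=(0,J_g)$ in Case 1 and $(t',J)=(t,J_g+J_r)$ in Case 2. For $w\in[(1-1/K)w_\rho,w_\rho]$, define
$$X_i(w)=w\big(z_i(A_0z)_i-\rho D\big)+t'z_i(Yu')_i .$$
Here $z_i(A_0z)_i$ is the difference of independent $\mathrm{Bin}(n/2-1,\alpha)$ and $\mathrm{Bin}(n/2,\beta)$ variables. Concavity gives $f_\rho(w)\ge(1-1/K)I_\rho$, and $u'$ has at least $(1-1/K)\delta m$ nonzero entries. Together with (8), this yields
$$\mathbb E\,e^{-X_i(w)}\le\exp\big(1-(1-1/K)J\big).$$
Since $J\ge(1+\epsilon/2)\log n$, for $K\ge8/\epsilon$ we obtain
$$\mathbb P\big(X_i(w)\le\epsilon J/8\big)\le\exp\big(1-(1-\epsilon/4)J\big)=O(n^{-1-\epsilon/8}).$$

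Apply this at both endpoints of the interval, and use the linearity of $X_i$ in $w$. By Lemma 1, w.h.p.
$$X_i(w)\ge\gamma wD\quad\text{for all $i$ and all $w$ in the interval},\qquad \gamma=\epsilon\rho(1-\rho)/32 .$$
With $\lambda=t'/(w\hat D)$, this reads
$$z_i(A_0z)_i/D-\rho+(\lambda/\sigma)z_i(Yu')_i\ge\gamma\quad\text{for all }i.\tag{9}$$

In Case 1, $\lambda=0$. In Case 2, Lemma 1 and (4) give $w_\rho\hat D/t=\Theta(\log n)$. Some $w$ in the interval therefore makes $w\hat D/t$ an integer in $[1,\log^2n]$. In both cases, (9) holds for a weight used in line 6.

Let $x$ have $k\le\gamma n/8$ errors. By (4),
$$Bx/\sigma=A_0z/D+Hx+\tfrac1n(zz^T+c\,\mathbf 1\mathbf 1^T)(x-z)+W(x-z).$$
Entrywise, the second term is at most $\rho$ in absolute value, and the third is at most $4k/n\le\gamma/2$. By (9), the update can be wrong at $i$ only if $|(W(x-z))_i|\ge\gamma/2$. The number of such indices is at most $16\|W\|^2k/\gamma^2\le k/2$.

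Choose $K$ so that $\eta\le\gamma/8$. The number of errors then halves at each iteration, and is zero at the end. ■

It remains to check that line 7 selects $z$. Condition on $(A_0,A)$ and on the columns of $Y$ outside the support of $u''$. This fixes the results of line 6 for all starting points in $\mathcal L$ and all weights. There are $O(\log^2n)$ such results.

For a result $x\ne z$, let
$$V=\tfrac12\langle z-x,Yu''\rangle=\sum_{i:x_i\ne z_i}z_i(Yu'')_i .$$
By (8), $\mathbb E\,e^{-tV}\le\min\{1,e^{1-J_r/K}\}$.

In Case 1, $z$ receives the bonus $\sqrt{\log n}$, so selecting $x$ requires $V\le-\sqrt{\log n}$. This has probability at most $e^{-t\sqrt{\log n}}$.

In Case 2, selecting $x$ requires $V\le\sqrt{\log n}$. This has probability at most $e^{1+t\sqrt{\log n}}\,n^{-\epsilon/(2K)}$.

Both bounds are $o(1/\log^2n)$. A union bound proves Theorem 2(a). ■

### C. Converse

**Lemma 5 (Ties):** Consider $\ell$ entries, where $p=o(1)$ and $\ell p=O(T)$ for some $T\to\infty$. With probability at least $\exp(-\ell pI_\theta-o(T))$, equally many of them are observed correctly and incorrectly.

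*Proof:* Put $\nu=\ell p\sqrt{\theta(1-\theta)}$ and $k=\lfloor\nu\rfloor$. Since $\ell-2k\ge\ell(1-p)$, the probability of exactly $k$ observations of each kind is at least $(1-p)^\ell(\nu^k/k!)^2$. By Stirling's formula this equals $\exp(-\ell p+2\nu-o(T))$. Finally, $\ell p-2\nu=\ell pI_\theta$. ■

*Too few ratings per item.* Suppose that $\frac n2pI_\theta\le(1-\epsilon)\log m$, so that $p=o(1)$. Fix $z$ and $v_-$, and leave the graph clean. Let $v_+$ differ from $v_-$ on the first $\lceil\delta m\rceil$ items and be uniformly random on the others.

By Lemma 5, the ratings of cluster $+$ tie on each remaining item independently, with probability at least $m^{-1+\epsilon/2}$. The number of tied items thus tends to infinity in probability. Given the data, the entries of $v_+$ on those items are independent and uniform. Hence $P_e\to1$.

*Too little information per user.* Suppose that $J_g+J_r\le(1-\epsilon)\log n$. Then $p=o(1)$ and, by Lemma 1, $nI_s=\Theta(\log n)$. Also $D\ge nI_s/2=\Omega(\log n)$.

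Fix $v_\pm$ with $\lceil\delta m\rceil$ disputed items. Fix a set $U$ of $2\lfloor n/(2\log n)\rfloor$ users and a balanced labeling of $U^c$, with $N=(1-o(1))n/2$ users of each label. Draw the labels on $U$ uniformly among balanced labelings.

Take constants $0<\rho_1<\rho_2<\rho$. For $i\in U$, let $d_i$ and $d_i'$ count its neighbors in $U^c$ with the same and the opposite label. The adversary makes two kinds of deletions.

1. It deletes each same-cluster edge inside $U$ independently with probability $1-\beta/\alpha$.
2. For each $i\in U$ with $0\le d_i-d_i'\le\rho_2D$, it deletes $d_i-d_i'$ uniformly chosen same-cluster edges from $i$ to $U^c$.

Consider the number of deletions of the first kind at a vertex of $U$, or of the second kind at a vertex of $U^c$. Each is a sum $S$ of independent indicators with mean $O(D/\log n)$. The bound $\mathbb P(S\ge k)\le(e\,\mathbb ES/k)^k$ shows that $S\ge(\rho-\rho_2)D$ has probability $n^{-\omega(1)}$. So the budget is respected w.h.p. If it would be exceeded, the adversary returns $A_0$ instead. This changes probabilities by $o(1)$, and we ignore it.

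Next we bound $q=\mathbb P(0\le d_i-d_i'\le\rho_2D)$ by a change of measure. Replace the edge probabilities by $\alpha_1=\alpha e^{-w_{\rho_1}}$ and $\beta_1=\beta e^{w_{\rho_1}}$. By (1) and (3), $d_i-d_i'$ now has mean $(\rho_1-o(1))D$ and variance at most $n\alpha=o(D^2)$. The event therefore has probability $1-o(1)$ under the new law.

For $a,b\le\alpha$, comparing second derivatives in $a$ gives
$$\mathrm{KL}(\mathrm{Bern}(a)\|\mathrm{Bern}(b))\le\frac{a\log(a/b)-a+b}{1-\alpha}.$$
By (1), the numerators for $(\alpha_1,\alpha)$ and $(\beta_1,\beta)$ add up to $I_{\rho_1}$. The divergence between the two laws is thus at most $NI_{\rho_1}/(1-\alpha)$. The data processing inequality gives
$$\log(1/q)\le(1+o(1))\big(\tfrac n2I_{\rho_1}+\log2\big).$$
By Lemma 1,
$$I_{\rho_1}=f_\rho(w_{\rho_1})+(\rho-\rho_1)(\alpha-\beta)w_{\rho_1}\le I_\rho+4(\rho-\rho_1)I_s/\rho_1 .$$
Taking $\rho_1$ close to $\rho$, we get $q\ge e^{-J_g}n^{-\epsilon/4}$.

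Call $i\in U$ *tied* if both of the following hold:

- In $A$, it has equally many neighbors in the two halves of $U^c$.
- Equally many of its observed disputed ratings agree with $v_+$ and with $v_-$.

Given the labels, users are tied independently, each with probability at least $n^{-1+\epsilon/2}$ by Lemma 5. So the number of tied users in each cluster tends to infinity in probability.

Edges inside $U$ now have probability $\beta$ regardless of the labels. The likelihood of the labels on $U$ therefore factors over users. For a tied user with $k$ neighbors in each half of $U^c$, the graph factor is
$$\mathbb P(d_i'=k,\ k\le d_i\le k+\rho_2D)\Big/\binom Nk^2$$
under either label. The rating factor is also the same under either label. The posterior is thus invariant under permutations of the tied users, and $P_e\to1$. This proves Theorem 2(b). ■

## V. Proof of Theorem 3

### A. Below One Half

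Let $\rho<1/2$, and put $\tilde B=(A-\mu\mathbf 1\mathbf 1^T)/D$. For a sign vector $x$, write $q=\langle x,z\rangle/n$ and name the clusters so that $q\ge0$. By (2) and $\|W\|=o(1)$,
$$|(\tilde Bx)_i-qz_i|\le\rho+o(1)\tag{10}$$
for all but $o(n)$ indices, uniformly in $x$.

Let $N(x)$ count the indices with $x_i(\tilde Bx)_i\le1/2$. By (10), every $x$ has at most $N(x)+o(n)$ errors. Conversely, if $x$ has at most $\eta n$ errors and $1-2\eta-\rho>1/2$, then (10) gives $N(x)\le\eta n+o(n)$.

For large $K$, Lemma 2 places such a vector in $\mathcal L$. A minimizer $x$ of $N$ over $\mathcal L$ therefore has $q\ge1-2\eta-o(1)$. By (10) again, $\mathrm{sign}(\tilde Bx)$ has $o(n)$ errors. ■

**Remark 3 (Community detection alone):** Follow this procedure with the refinement in Case 1 of Lemma 4, which uses no ratings. For $\rho<1/2$, this recovers the clusters exactly, w.h.p. and in polynomial time, when $\frac n2I_\rho\ge(1+\epsilon)\log n$. The second argument of Section IV-C, with $p=0$, shows that exact recovery is impossible when $\frac n2I_\rho\le(1-\epsilon)\log n$. ■

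### B. Above One Half

*Part (a).* Since $pm\to0$, w.h.p. only $o(n)$ users have an observed rating. Given $Y$ and the labels of those users, the other labels are uniform subject to a prescribed sum of size $o(n)$. For any possibly randomized estimate $x$, the overlap $\langle x,z\rangle$ then has conditional mean $o(n)$ and variance $O(n)$. Chebyshev's inequality proves (a).

*Planting a decoy.* The remaining parts use one construction. Take a balanced $z'$ with $\langle z,z'\rangle=o(n)$, and take $\tau\in\{\frac12,\frac{1+2\rho}4\}$, so that $\tau<\rho$. Independently on each pair with $z_iz_j\ne z_i'z_j'$, the adversary acts as follows.

- If $z_i=z_j$, it deletes an existing edge with probability $\tau(\alpha-\beta)/\alpha$.
- If $z_i\ne z_j$, it inserts a missing edge with probability $\tau(\alpha-\beta)/(1-\beta)$.

Given $(z,z')$, the edges of $A$ are independent, with probabilities
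$$\mu+\frac Dn\big((1-\tau)z_iz_j+\tau z_i'z_j'\big).\tag{11}$$

Each vertex lies in $n/2+o(n)$ affected pairs, and each such pair changes with probability $\tau(\alpha-\beta)$. The number of edits at a vertex is thus binomial with mean $(\tau+o(1))D$. If $C_\rho$ is large, Chernoff's bound shows that it exceeds $\rho D$ with probability at most $n^{-2}$. As before, enforcing the budget changes probabilities by $o(1)$.

*Part (b).* Take $\tau=1/2$, and let $z'$ be an independent uniform balanced labeling. By (11), the joint law of $(z,z',A)$ is symmetric in $z$ and $z'$. A clustering with fewer than $n/5$ errors relative to both would force $|\langle z,z'\rangle|>n/5$, which has probability $o(1)$. So it has fewer than $n/5$ errors relative to $z$ with probability at most $\frac12+o(1)$.

*Part (c).* Use the same $z'$, with $\tau=(1+2\rho)/4>1/2$. Let $x$ equal $z$ on the users with an observed rating and $z'$ elsewhere. Then flip $o(n)$ users without ratings to make $x$ balanced. By (11), (F1) and (3), w.h.p.
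$$x^TAx=(\tau+o(1))nD,\qquad z^TAz=(1-\tau+o(1))nD .$$
A labeling $x$ cuts $(\mathbf 1^TA\mathbf 1-x^TAx)/4$ edges, so $x$ cuts fewer edges than $z$.

*Part (d).* Take $\tau=1/2$, and let the adversary draw $z'$ as a fresh sample from the posterior of $z$ given $Y$. By (a), $\langle z,z'\rangle=o(n)$ w.h.p., so the construction applies. The joint law of $(z,z',Y,A)$ is symmetric in $z$ and $z'$, and the two labelings give different matrices w.h.p. Every estimator thus succeeds with probability at most $\frac12+o(1)$. ■

## VI. Discussion

In the two-cluster model, the absence of a computational gap found in [1] survives every corruption level $\rho<1$, provided the adversary does not see the sampled ratings. The switching mechanism does not. Beyond $\rho=1/2$, even a very strong graph may determine the clusters only up to a short list, and the ratings are needed to choose from it.

Our algorithm establishes polynomial-time achievability, but its bound on the list size is doubly exponential in $K^4$. We make no claim of practical efficiency and report no experiments.

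Theorem 3 leaves open the point $\rho=1/2$, and the case $\rho>1/2$ with $D<C_\rho\log n$. For an adversary who sees the ratings we have proved only lower bounds, and the exact threshold in that model remains open.
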